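# RATES OF UNIFORM STRONG CONVERGENCE FOR MEDIAN CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Yang (1998) proved that the nearest neighbor median estimate tuned by median cross-validation (MCV) is uniformly strongly consistent, provided that only $o(n/\ln n)$ neighbors are allowed. We keep their conditions on the errors, which involve no moments, and on the regression function, which is Lipschitz of order $\alpha\le1$. We assume design spacings $O(\ln n/n)$, and let the largest admissible number of neighbors lie anywhere between $n^{2/3}$ and $n$. Almost surely and up to logarithmic factors, MCV then selects at least $n^{2\alpha/(2\alpha+1)}$ neighbors, the square of their bound. In the same sense, the mean absolute error is at most $n^{-\alpha/(2\alpha+1)}$ and the maximum error is at most $n^{-\alpha^2/((\alpha+1)(2\alpha+1))}$. If at least $n/(\ln n)^2$ neighbors are allowed, the last exponent is the largest one valid for all such models. For error densities continuously differentiable near their quartiles, we also obtain a faster uniform rate and an oracle inequality with leading constant one.

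**Key words and phrases:** Exchangeable pairs, median cross-validation, nearest neighbor median estimates, oracle inequality, strong convergence rates.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n, \tag{1.1}$$

at distinct non-random points of $[0,1]$, with i.i.d. errors $e_i$. For each $n$ we relabel the data so that $x_1<\dots<x_n$. Let $N_{i,h}$ be the index set of the $h$ design points closest to $x_i$, with ties broken by a non-random rule. It is a block of $h$ consecutive integers containing $i$. Write $m(\cdot)$ for the sample median, taken as the midpoint of the two central values in a sample of even size. The nearest neighbor median estimate and its delete-one version are

$$\widetilde g_{n,h}(x_i)=m(Y_j,\ j\in N_{i,h}),\qquad \widetilde g_{n,h,-1}(x_i)=m(Y_j,\ j\in N_{i,h}\setminus\{i\}).$$

Median cross-validation takes $h_n^*$ to be any minimizer over $H_n=\{2,\dots,\mu_n\}$ of

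$$\mathrm{cv}(h)=m\big(|Y_i-\widetilde g_{n,h,-1}(x_i)|,\ 1\le i\le n\big). \tag{1.2}$$

For $g$ Lipschitz of order $\alpha$ and $\mu_n=o(n/\ln n)$, Zheng and Yang (1998) showed that, almost surely, $h_n^*$ eventually exceeds a multiple of $(n/\ln^2n)^{\alpha/(2\alpha+1)}$. Their main theorem concludes that the maximum error over the design points tends to zero almost surely.

Yang (1997) gave upper and lower bounds for $h_n^*$, weak consistency and a convergence rate. Yang (2006) gave a uniform weak rate for an M-cross-validated local median. Our account of these two papers rests on their abstracts, and we make no term-by-term comparison with their rates. Optimality results are available for criteria that average a loss: see Li (1987) and Azadkia (2019) for squared loss and linear estimates, and Leung (2005) for robust losses and kernel M-smoothers with bandwidths of order $n^{-1/5}$. They do not cover (1.2), which is an order statistic of dependent residuals.

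In this paper we remove the restriction $\mu_n=o(n/\ln n)$ for designs with spacings $O(\ln n/n)$. For the unrestricted procedure we find the exact worst-case exponent of uniform strong convergence under Zheng and Yang's conditions on $g$ and on the errors. We also show that the mean absolute error adapts to the unknown $\alpha$, up to a logarithmic factor.

Section 2 explains the approach and compares the rates. Section 3 states the theorems, and the Appendix contains the proofs.

## 2. Motivations and Comparisons

This section is informal. Let $f$ be the symmetric unimodal error density and $\theta$ the median of $|e_1|$. A prediction error $b$ lowers the probability that a residual falls in $[-t,t]$ by

$$\rho_t(b)=P\{|e_1|\le t\}-P\{|e_1-b|\le t\}=\int_0^{|b|}\{f(t-u)-f(t+u)\}\,du. \tag{2.1}$$

So MCV should roughly minimize the average of $\rho_\theta$ over the prediction errors. If these errors have size $r$ and $f'(\theta)<0$, that average has order $r^2$.

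Zheng and Yang split the residuals into about $2h$ groups of independent variables. This bounds the fluctuation of their empirical distribution function by about $(h/n)^{1/2}$, which is below $1/h$ only for $h<n^{1/3}$. We first subtract the empirical distribution function of the $|e_i|$, which is common to all $h$. The remaining fluctuation is at most about $(r/n)^{1/2}$, for every $h\le n$. It is below $r^2$ when $r\gg n^{-1/3}$. This balance is familiar from least median of squares (Rousseeuw (1984), Kim and Pollard (1990)). To prove the bound we combine the exchangeable pair argument of Chatterjee (2007) with a count of the residuals that one observation can move across a threshold.

We then pass from average error to maximum error. A bias of size $M$ at one point persists over an interval of length about $M^{1/\alpha}$, so a small average error limits the maximum error, even when large $h$ are allowed.

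Table 1. Almost sure bounds for $\alpha=1$ and spacings $O(\ln n/n)$, with logarithmic factors omitted

| Quantity | Order of $\mu_n$ | Zheng and Yang (1998) | This paper |
|---|---|---|---|
| Lower bound for $h_n^*$ | $n/\ln^2n$ | $n^{1/3}$ | $n^{2/3}$ |
| Mean absolute error | $n/\ln^2n$ | $o(1)$ | $n^{-1/3}$ |
| Maximum error | $n^{2/3}$ | $n^{-1/6}$, implicit in the proof | $n^{-1/3}$ |
| Maximum error | $n/\ln^2n$ | $o(1)$ | $n^{-1/6}$, sharp in the worst case |
| Maximum error | $n$ | not covered | $n^{-1/6}$, sharp in the worst case |

## 3. Main Results

We use the following conditions.

(I) The errors have distribution function $F$ and a density $f$ that is continuous, positive, even, and nonincreasing on $[0,\infty)$. For some $c_1>0$ and $0<\delta<\theta$, we have $f(x)-f(y)\ge c_1(y-x)$ whenever $\theta-\delta<x<y<\theta+\delta$.

(II) $|g(x)-g(y)|\le L|x-y|^\alpha$ on $[0,1]$, where $0<\alpha\le1$.

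(III) $|x_i-x_j|\le c_2h\ln n/n$ for all $n\ge 2$, all $i,h\le n$ and all $j\in N_{i,h}$.

(IV) $\mu_n\le n$ and $\mu_n/(\ln n)^3\to\infty$.

Conditions (I)–(III) are those of Zheng and Yang. Their lower bound on $h_n^*$ presupposes that $\mu_n$ is at least as large as that bound, and hence presupposes (IV). Some of our statements need in addition one or both of the following.

(III′) $x_{i+1}-x_i\le c_2\ln n/n$ for $1\le i<n$. This implies (III).

(V$_p$) For a given $p\in(1,2]$ there are $c_3,c_4>0$ such that $c_3u^{p-1}\le f(\theta-u)-f(\theta+u)\le c_4u^{p-1}$ for $0<u<\delta$.

Put $D_{i,h}=\widetilde g_{n,h}(x_i)-g(x_i)$ and

$$\mathrm{MAE}(h)=\frac1n\sum_i|D_{i,h}|,\qquad \mathrm{ASE}(h)=\frac1n\sum_iD_{i,h}^2,\qquad \mathrm{ME}(h)=\max_i|D_{i,h}|,$$

$$\epsilon_n=\Big(\frac{\ln^2n}{n}\Big)^{1/3},\qquad r_n=\Big(\frac{\ln^2n}{n}\Big)^{\alpha/(2\alpha+1)}+\Big(\frac{\ln n}{\mu_n}\Big)^{1/2}.$$

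Then $\epsilon_n\le r_n$, and $r_n\ln n\to0$ under (IV). The second term of $r_n$ is negligible if $\mu_n\ge n^{2/3}$. Throughout, $c$ and $C$ denote positive non-random constants whose values may change from line to line.

**Theorem 3.1.** *Assume* (I)–(IV). *Almost surely, for all large $n$,*

$$h_n^*\ge c\,r_n^{-2}\qquad\text{and}\qquad \mathrm{MAE}(h_n^*)\le Cr_n.$$

**Theorem 3.2.** *Assume* (I)–(IV). *Almost surely, for all large $n$:*

(a) $\mathrm{ME}(h_n^*)\le C\{r_n\sqrt{\ln n}+(\mu_n\ln n/n)^\alpha\}$;

(b) *if* (III′) *holds, then* $\mathrm{ME}(h_n^*)\le C(r_n\ln n)^{\alpha/(\alpha+1)}$;

(c) *if* (III′) *and* (V$_p$) *hold, then* $\mathrm{ME}(h_n^*)\le C(r_n^p\ln n)^{\alpha/(p\alpha+1)}$.

Part (a) contains the consistency theorem of Zheng and Yang. Parts (b) and (c) give convergence even for $\mu_n=n$. When $\mu_n\ge n^{2/3}$, their bounds are $n^{-\gamma_1}$ and $n^{-\gamma_p}$ up to logarithmic factors, where

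$$\gamma_p=\frac{p\alpha^2}{(p\alpha+1)(2\alpha+1)}.$$

**Theorem 3.3.** *Assume* (I), (II), (III′) *and* (IV), *and let $f$ be continuously differentiable near $\theta$. Almost surely,*

$$\mathrm{ASE}(h_n^*)^{1/2}\le(1+o(1))\min_{h\in H_n}\mathrm{ASE}(h)^{1/2}+C\epsilon_n.$$

*In particular, $\mathrm{ASE}(h_n^*)/\min_{H_n}\mathrm{ASE}\to1$ almost surely on the event that $\epsilon_n^{-2}\min_{H_n}\mathrm{ASE}\to\infty$.*

**Theorem 3.4.** *Let $0<\alpha\le1$, $1<p\le2$ and $(p,\alpha)\ne(2,1)$. There are a density satisfying* (I) *and* (V$_p$), *a fixed function $g$ satisfying* (II), *and a design sequence satisfying* (III′), *such that, whenever $n/\ln^2n\le\mu_n\le n$ for large $n$,*

$$\mathrm{ME}(h_n^*)\ge c\,n^{-\gamma_p}(\ln n)^{-4}\quad\text{for infinitely many }n,\ \text{almost surely}.$$

Since $\gamma_p\downarrow\gamma_1$ as $p\downarrow1$, no exponent larger than $\gamma_1$ is valid in Theorem 3.2(b) for such $\mu_n$, for any $\alpha\in(0,1]$. With $\mu_n=\lceil n/\ln^2n\rceil$, the examples satisfy all the hypotheses of Zheng and Yang.

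**Remark 1.** Condition (III′) holds for equally spaced points and for almost every i.i.d. uniform design sequence. Under (I), condition (V$_2$) holds whenever $f$ is Lipschitz near $\theta$. Thus Theorem 3.2(c) with $p=2$ and Theorem 3.3 cover normal, contaminated normal and Cauchy errors centered at zero.

**Remark 2.** For $\mu_n\ge n^{2/3}$, the bound on MAE is within a logarithmic factor of the minimax order $n^{-\alpha/(2\alpha+1)}$ for normal errors (Stone (1982)). The proof gives both bounds of Theorem 3.1 with probability $1-O(n^{-2})$, uniformly over $g$ satisfying (II). In this uniform form, the exponent $2\alpha/(2\alpha+1)$ for $h_n^*$ cannot be raised for any $F$ satisfying (I). This is shown at the end of the Appendix.

**Remark 3.** The densities in Theorem 3.4 are not differentiable at $\theta$. We do not claim that $\gamma_2$ is exact for smooth densities, and we leave open its sharpness when $\alpha=1$.

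## Appendix. Proofs of Theorems 3.1–3.4

Write $\ell=\ln n$, $\langle z_i\rangle=n^{-1}\sum_{i=1}^nz_i$ and $d=\min(\delta/2,1)$. Let $q$ be the even integer in $[\ell,\ell+2)$, and let $\|X\|_q=(E|X|^q)^{1/q}$. We take $n$ large throughout.

The abbreviation w.h.p. means "with probability $1-O(n^{-2})$". By the Borel–Cantelli lemma, it suffices to prove our bounds w.h.p. Since $P\{|X|>e^5\|X\|_q\}\le n^{-5}$, bounds on the $q$-norms of $O(n^3)$ variables give simultaneous bounds w.h.p., at the cost of a constant factor.

Let

$$B_{i,h}=\widetilde g_{n,h,-1}(x_i)-g(x_i),\qquad \beta_h=\langle|B_{i,h}|\wedge d\rangle,\qquad R_h(t)=\langle\rho_t(B_{i,h})\rangle.$$

As in Zheng and Yang (1998), define the bias $A_{i,h}$ as the root of

$$\sum_{j\in N_{i,h}}F\big(A_{i,h}+g(x_i)-g(x_j)\big)=h/2.$$

It lies between the smallest and the largest of the numbers $g(x_j)-g(x_i)$, $j\in N_{i,h}$. Hence

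$$|A_{i,h}|\le L\min\{1,(c_2h\ell/n)^\alpha\}. \tag{A.1}$$

By (2.1) and (I), $\rho_t(b)$ is nonnegative and nondecreasing in $|b|$ for every $t\ge0$. Suppose that $\tau=|t-\theta|<\delta/2$. Then $\rho_t$ is convex on $[0,d]$, with $\rho_t'(u)\ge2c_1u$ there. The monotonicity of $f$ also gives $\rho_\theta'((u-\tau)_+)\le\rho_t'(u)\le\rho_\theta'(u+\tau)$ on $[0,d]$. Therefore

$$\rho_\theta((|b|-\tau)_+)\le\rho_t(b)\le\rho_\theta(|b|+\tau),\qquad |b|\le d. \tag{A.2}$$

Part (a) of the first lemma is a version of a bound of Yang and Zheng (1992).

**Lemma A.1.** *Assume* (I). *Let $Z$ be the median of $Z_j=a_j+e_j$, $1\le j\le k$, where $k\le n$ and $|a_j|\le L$. Let $A$ solve $\sum_jF(A-a_j)=k/2$.*

(a) *For $0<y\le1$, $P\{|Z-A|>y\}\le2e^{-cky^2}$.*

(b) *Put $F_j(y)=F(A+y-a_j)$, $U(y)=\sum_j(F_j(y)-\frac12)$ and $Q(y)=\sum_jF_j(y)(1-F_j(y))$. Uniformly for $|y|\le1$,*

$$P\{Z\le A+y\}=\Phi\big(U(y)/\sqrt{Q(y)}\big)+O(k^{-1/2}), \tag{A.3}$$

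*where $\Phi$ is the standard normal distribution function. Moreover, $E(|Z|\wedge d)\ge ck^{-1/2}$.*

(c) *Let $I$ be the smallest closed interval containing every value that the median can take when at most $2q$ of the $Z_j$ are changed arbitrarily. Its length satisfies $\||I|\wedge1\|_q\le Cq/k$.*

**Proof.** Let $\nu(y)=\#\{j:Z_j\le A+y\}$. This count has mean $k/2+U(y)$ and variance $Q(y)$, and

$$\{\nu(y)>k/2\}\subset\{Z\le A+y\}\subset\{\nu(y)\ge k/2\}.$$

For $|y|\le1$, the number $U(y)$ has the sign of $y$, with $f(2L+1)k|y|\le|U(y)|\le f(0)k|y|$, and $Q(y)\ge ck$. Hoeffding's inequality gives (a), and the Berry–Esseen theorem gives (A.3).

For large $k$, (A.3) shows that each of the events $Z>A+k^{-1/2}$ and $Z\le A-k^{-1/2}$ has probability at least $c$. One of them implies $|Z|\ge k^{-1/2}$. For bounded $k$, use instead the event that all $e_j>L+1$. This proves (b).

In (c) we may assume $k\ge C_0q$, with $C_0$ a large constant. Every attainable median has at least $k/2-2q$ of the original $Z_j$ weakly on each side of it. Thus the interior of $I$ contains at most $4q$ of them. Since $F(1)>1/2$, Hoeffding's inequality also gives $I\subset[-L-1,L+1]$, except with probability $2e^{-ck}$.

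Let $C_0q/k\le y\le1$, and consider the $O(k)$ cells of a grid of mesh $y/3$ that lie in $[-L-1,L+1]$. If $I$ lies in that interval and $|I|>y$, one cell contains at most $4q$ observations. The expected count of each cell is at least $cky\ge8q$. Chernoff's bound and $k\le e^q$ now give

$$P\{|I|>y\}\le Cke^{-cky}\le Ce^{-cky/2}$$

for $C_0$ large enough. Integrating this tail proves (c). ∎

**Lemma A.2.** *Assume* (I) *and* (II). *Let $\chi_1,\dots,\chi_n$ be non-random functions with uniformly bounded supremum norms and Lipschitz constants. For $2\le h\le n$,*

$$\big\|\langle\chi_i(D_{i,h})-E\chi_i(D_{i,h})\rangle\big\|_q\le C\sqrt{\ell/n}, \tag{A.4}$$

*and the same holds with $B_{i,h}$ in place of $D_{i,h}$. Moreover, w.h.p., for all $i$ and $2\le h\le n$,*

$$|D_{i,h}-A_{i,h}|\wedge1\le C\sqrt{\ell/h},\qquad |B_{i,h}-D_{i,h}|\wedge1\le C\ell/h, \tag{A.5}$$

$$|\beta_h-E\beta_h|\le C\epsilon_n,\qquad h^{-1/2}\le C\min\{\beta_h,\mathrm{MAE}(h)\}+C\epsilon_n. \tag{A.6}$$

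**Proof.** Let $X_i$ be the centered variables in (A.4). Lemma A.1(a) shows that they are sub-Gaussian, with $Ee^{zX_i}\le e^{Cz^2/h}$ for all real $z$. Indices in one residue class modulo $2h$ have disjoint neighborhoods, so the corresponding $X_i$ are independent. Hölder's inequality over the $2h$ classes, a device going back to Hoeffding (1963), gives

$$E\exp\Big(z\sum_iX_i\Big)\le\prod_i\big(Ee^{2hzX_i}\big)^{1/(2h)}\le e^{2Cnz^2}.$$

This proves (A.4). Combining it with Lemma A.1(b) gives (A.6).

The first bound in (A.5) follows from Lemma A.1(a). If $Y_i$ is replaced by the delete-one median, the full median becomes equal to the delete-one median. So the second bound follows from Lemma A.1(c). ∎

The next lemma is the main probabilistic step. Define

$$G_n(t)=\langle1\{|e_i|\le t\}\rangle,\qquad G_{n,h}(t)=\langle1\{|e_i-B_{i,h}|\le t\}\rangle.$$

**Lemma A.3.** *Under* (I) *and* (II), *w.h.p., for all $2\le h\le n$ and $0\le t\le2\theta$,*

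$$|G_{n,h}(t)-G_n(t)+R_h(t)|\le C\epsilon_n(\beta_h+\epsilon_n). \tag{A.7}$$

**Proof.** Fix $h$ and a real number $s$, and write $B_i=B_{i,h}$. Set

$$\zeta_i=1\{s<e_i\le s+B_i\},\qquad \pi_i=(F(s+B_i)-F(s))_+,\qquad S=\sum_i(\zeta_i-\pi_i).$$

Since $B_i$ does not involve $e_i$, $\pi_i$ is the conditional mean of $\zeta_i$ given the other errors. A superscript $(i)$ will indicate that $e_i$ has been replaced by an independent copy.

*Step 1: the effect of one observation.* Let $I_j^1$ be the smallest closed interval containing all values of $B_j$ obtainable by changing at most one error. Call $j$ *pivotal* if $e_j-s\in I_j^1$.

For $j\ne i$, changing $e_i$ can affect $B_j$ only if $|j-i|<h$. It then changes $\pi_j$ by at most $1\wedge f(0)|I_j^1|$, and it changes $\zeta_j$ only if $j$ is pivotal. Let $P_i$ be the number of pivotal $j$ with $|j-i|<h$. For every $i$,

$$|S-S^{(i)}|\le V:=1+\max_{l}\Big\{P_l+\sum_{j:|j-l|<h}\big(1\wedge f(0)|I_j^1|\big)\Big\}.$$

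The variable $V$ depends only on the original sample. We claim that

$$\|V\|_q\le Cq. \tag{A.8}$$

Fix a set $J$ of $k\le q$ indices, and replace all $e_j$, $j\in J$, by independent copies. For $j\in J$, let $I_j$ be the interval of Lemma A.1(c) for the modified sample that defines $B_j$. Since $k+1\le2q$, we have $I_j^1\subset I_j$. The family $(I_j)_{j\in J}$ is independent of $(e_j)_{j\in J}$. Conditioning on this family and then applying Hölder's inequality, we get

$$P\{\text{all }j\in J\text{ are pivotal}\}\le E\prod_{j\in J}\big(1\wedge f(0)|I_j|\big)\le(Cq/h)^k.$$

From a set of at most $2h$ indices one can form at most $\binom qk(2h)^kq^{q-k}$ ordered $q$-tuples with exactly $k$ distinct entries. Hence

$$EP_i^q\le\sum_{k=1}^q\binom qk(2Cq)^kq^{q-k}\le\{(2C+1)q\}^q.$$

The sum of interval lengths in $V$ has $q$-norm at most $Cq$, by Lemma A.1(c). Taking the maximum over $n$ indices costs a factor $n^{1/q}\le e$. This proves (A.8).

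*Step 2: moments of $S$.* We follow the proof of Theorem 1.5(iii) of Chatterjee (2007). Exchangeability of $e_i$ and its copy gives

$$ES^q=\sum_iE\big[(\zeta_i-\zeta_i^{(i)})S^{q-1}\big]=\frac12\sum_iE\big[(\zeta_i-\zeta_i^{(i)})\{S^{q-1}-(S^{(i)})^{q-1}\}\big].$$

Apply $|x^{q-1}-y^{q-1}|\le\frac{q-1}2|x-y|(x^{q-2}+y^{q-2})$ and use exchangeability again. Then bound $|\zeta_i-\zeta_i^{(i)}|$ by $\zeta_i+\zeta_i^{(i)}$ and integrate out the copy. We obtain

$$ES^q\le q\sum_iE\big[|\zeta_i-\zeta_i^{(i)}|\,|S-S^{(i)}|\,S^{q-2}\big]\le qE\Big[VS^{q-2}\sum_i(\zeta_i+\pi_i)\Big].$$

Here $\sum_i(\zeta_i+\pi_i)=S+2\sum_i\pi_i\le|S|+Cn\beta_h$. By Hölder's inequality, (A.8) and (A.4),

$$\|S\|_q^2\le Cq^2\{\|S\|_q+n(E\beta_h+\epsilon_n)\}.$$

Since $q^2/n\le C\epsilon_n^3$, it follows that

$$n^{-1}\|S\|_q\le C\epsilon_n^3+C\epsilon_n^{3/2}(E\beta_h+\epsilon_n)^{1/2}\le C\epsilon_n(E\beta_h+\epsilon_n).$$

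The same proof applies to the indicators $1\{s+B_i<e_i\le s\}$.

*Step 3: uniformity.* For fixed $t$, the variable $n\{G_{n,h}(t)-G_n(t)+R_h(t)\}$ is almost surely a signed sum of the four centered sums obtained with $s=\pm t$. In view of (A.6), inequality (A.7) therefore holds w.h.p. for all $h$ and all $t=2\theta j/n$, $0\le j\le n$.

Between these grid points $G_{n,h}$ is monotone and $R_h$ changes by $O(1/n)$. By Chernoff's bound, w.h.p. $G_n$ increases by at most $C\ell/n$ on each cell. As $\ell/n\le\epsilon_n^2$, (A.7) extends to all $t\in[0,2\theta]$. ∎

**Lemma A.4.** *Assume* (I)–(IV), *and put $t^*=\mathrm{cv}(h_n^*)$ and $\tau=|t^*-\theta|$. Then w.h.p. $\tau\le Cr_n$, $\beta_{h_n^*}\le Cr_n$, and*

$$R_{h_n^*}(t^*)\le R_h(t^*)+C\epsilon_n(\beta_{h_n^*}+\beta_h+\epsilon_n)\quad\text{for all }h\in H_n. \tag{A.9}$$

*If* (V$_p$) *also holds, then w.h.p.*

$$R_{h_n^*}(t^*)\le Cr_n^p,\qquad \tau\le C\big(r_n^p+\sqrt{\ell/n}\big). \tag{A.10}$$

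**Proof.** By the definition of $r_n$, the integer $\bar h=\lceil\ell/r_n^2\rceil$ belongs to $H_n$ and satisfies $(\bar h\ell/n)^\alpha\le Cr_n$. So (A.1) and (A.5) give a constant $C_1\ge1$ with

$$\max_i\big(|B_{i,\bar h}|+|D_{i,\bar h}|\big)\le C_1r_n. \tag{A.11}$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives, w.h.p.,

$$\sup_{t\ge0}|G_n(t)-(2F(t)-1)|\le C\sqrt{\ell/n}. \tag{A.12}$$

The function $2F-1$ equals $1/2$ at $\theta$ and has derivative at least $2f(2\theta)$ on $[0,2\theta]$. Hence

$$t^*\le\mathrm{cv}(\bar h)\le m(|e_1|,\dots,|e_n|)+C_1r_n\le\theta+Cr_n.$$

Since $G_{n,h_n^*}(t^*)\ge1/2$, Lemma A.3 gives

$$R_{h_n^*}(t^*)-C\epsilon_n(\beta_{h_n^*}+\epsilon_n)\le G_n(t^*)-\tfrac12. \tag{A.13}$$

The left side is at least $-C\epsilon_n$, so $t^*\ge\theta-C\epsilon_n$. Thus $\tau\le Cr_n$.

For every $h\in H_n$ we have $t^*\le\mathrm{cv}(h)$, and therefore $G_{n,h}(t^*-)\le1/2$. The jumps of $G_n$ are almost surely $1/n$. Taking left limits in (A.7) gives

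$$G_n(t^*)-\tfrac12\le R_h(t^*)+C\epsilon_n(\beta_h+\epsilon_n). \tag{A.14}$$

Inequalities (A.13) and (A.14) imply (A.9).

Write $\beta=\beta_{h_n^*}$. By Jensen's inequality on $[0,d]$, and by (A.9) with $h=\bar h$,

$$\rho_{t^*}(\beta)\le R_{h_n^*}(t^*)\le\rho_{t^*}(C_1r_n)+C\epsilon_n(\beta+C_1r_n).$$

If $\beta>C_1r_n$, then $\rho_{t^*}(\beta)-\rho_{t^*}(C_1r_n)\ge c_1(\beta^2-C_1^2r_n^2)$. In all cases, therefore, $\beta\le C_1r_n+C\epsilon_n\le Cr_n$.

Under (V$_p$), (A.2) and (A.11) give $R_{\bar h}(t^*)\le Cr_n^p$. Also $\epsilon_nr_n\le r_n^p$. So (A.13) and (A.14) bound both $R_{h_n^*}(t^*)$ and $|G_n(t^*)-1/2|$ by $Cr_n^p$. Together with (A.12), this proves (A.10). ∎

For an irregular design, the neighborhood can change greatly from one design point to the next. The following lemma shows that a large bias nevertheless persists on at least one side.

**Lemma A.5.** *Assume* (I), (II) *and* (III′). *Let $2\le h\le n$ and $M=\max_i|A_{i,h}|$. Then at least $cnM^{1/\alpha}/\ell$ indices $j$ satisfy $|A_{j,h}|\ge M/2$.*

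**Proof.** Replacing $g$ by $-g$ if necessary, suppose that $A_{i,h}=M>0$. Extend $g$ continuously by constants outside $[0,1]$, and define $s$ by $L(3s)^\alpha=M/6$.

Put $u_j=g(x_j)+A_{j,h}$, so that $\sum_{l\in N_{j,h}}F(u_j-g(x_l))=h/2$. If each value $g(x_l)$ in this equation is replaced by a value at least $g(x_l)-\eta$, the root falls by at most $\eta$.

Let $\omega_j=\max_{l\in N_{j,h}}|x_l-x_j|$ and $y_\pm=x_i\pm\omega_i$. We have $|\omega_j-\omega_i|\le|x_j-x_i|$. Also $\omega_i>3s$, because $M\le L\omega_i^\alpha$.

If $x_i<x_j\le x_i+s$, the block $N_{j,h}$ is a shift of $N_{i,h}$ to the right, possibly by zero places. The dropped points lie in $[y_-,x_j-\omega_j]\subset[y_-,y_-+2s]$. The added points, equal in number, lie in $[y_+,x_j+\omega_j]\subset[y_+,y_++2s]$. Symmetrically, if $x_i-s\le x_j<x_i$, points are dropped from $[y_+-2s,y_+]$ and added in $[y_--2s,y_-]$.

We choose an interval $T\subset[x_1,x_n]$ of length $s$, with endpoint $x_i$, as follows.

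- If $[x_i-s,x_i+s]\subset[x_1,x_n]$, take its right half when $g(y_+)\ge g(y_-)$, and its left half otherwise. For $x_j\in T$, each added value of $g$ is at least each dropped value minus $2L(2s)^\alpha$.
- If $x_i+s>x_n$, take $T=[x_i-s,x_i]$. No design point lies in $[y_+-2s,y_+]$, so $N_{j,h}=N_{i,h}$ for $x_j\in T$. Moreover $y_-$ must be a design point, so $T\subset[x_1,x_n]$.
- If $x_i-s<x_1$, take $T=[x_i,x_i+s]$ and argue symmetrically.

In every case $u_j\ge u_i-2L(2s)^\alpha$ for $x_j\in T$. Hence $A_{j,h}\ge M-3L(3s)^\alpha=M/2$ for these $j$. By (III′), $T$ contains at least $sn/(c_2\ell)$ design points. ∎

**Proof of Theorem 3.1.** Lemma A.4 and (A.6) give $h_n^*\ge cr_n^{-2}$. By (A.1) and (A.5), all the $|B_{i,h_n^*}|$ are then at most $L+1$. Consequently

$$\mathrm{MAE}(h_n^*)\le C\beta_{h_n^*}+C\ell r_n^2\le Cr_n.\qquad∎$$

**Proof of Theorem 3.2.** Write $h=h_n^*$ and $E^*=\mathrm{ME}(h)$. By Theorem 3.1 and (A.5), both $D_{j,h}$ and $B_{j,h}$ are within $\eta=Cr_n\sqrt\ell$ of $A_{j,h}$, for every $j$. With (A.1), this proves (a) and shows that $E^*\le L+1$.

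For $1\le p\le2$ we have $r_n\sqrt\ell\le(r_n^p\ell)^{\alpha/(p\alpha+1)}$. So in (b) and (c) we may assume $E^*\ge9\eta$. By Lemma A.5, a fraction at least $c(E^*)^{1/\alpha}/\ell$ of the indices then satisfy

$$\min\{|D_{j,h}|,|B_{j,h}|\}\ge(E^*-\eta)/2-\eta\ge E^*/3.$$

It follows that $(E^*)^{1+1/\alpha}\le C\ell\,\mathrm{MAE}(h)\le C\ell r_n$, which is (b).

For the same indices $|B_{j,h}|\wedge d\ge cE^*$, while $\tau\le Cr_n\le CE^*/\sqrt\ell$. Under (V$_p$), (A.2) therefore gives $\rho_{t^*}(B_{j,h})\ge c(E^*)^p$. By (A.10), $(E^*)^{p+1/\alpha}\le C\ell r_n^p$, which is (c). ∎

**Proof of Theorem 3.3.** Let $h^\circ$ minimize ASE over $H_n$. By (A.11), $\mathrm{MAE}(h^\circ)\le\mathrm{ASE}(\bar h)^{1/2}\le Cr_n$. By (A.6), $h^\circ\ge cr_n^{-2}$. The proof of Theorem 3.2(b) used only these two properties of $h_n^*$, so it applies to $h^\circ$ too. With (A.5), this shows that $\max_i|B_{i,h}|\to0$ for $h\in\{h_n^*,h^\circ\}$.

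Put $b_h=\langle B_{i,h}^2\rangle^{1/2}$, so that $\beta_h\le b_h$. Since $t^*\to\theta$, formula (2.1) gives

$$R_h(t^*)=(|f'(\theta)|+o(1))\,b_h^2,\qquad h\in\{h_n^*,h^\circ\},$$

where $|f'(\theta)|\ge c_1$. By (A.9),

$$b_{h_n^*}^2\le(1+o(1))b_{h^\circ}^2+C\epsilon_n(b_{h_n^*}+b_{h^\circ}+\epsilon_n).$$

Hence $b_{h_n^*}\le(1+o(1))b_{h^\circ}+C\epsilon_n$. Indeed, this is immediate if $b_{h_n^*}\le\max(b_{h^\circ},\epsilon_n)$, and otherwise it follows on dividing by $b_{h_n^*}$.

Finally, for both values of $h$, (A.5) and (A.6) give

$$|b_h-\mathrm{ASE}(h)^{1/2}|\le C\ell/h\le C\ell r_nh^{-1/2}\le C\ell r_n\{\mathrm{ASE}(h)^{1/2}+\epsilon_n\}.$$

Since $\ell r_n\to0$, the theorem follows. ∎

**Proof of Theorem 3.4.** We make $\rho_\theta$ non-quadratic at arbitrarily small scales. A small skewed oscillation in $g$ then leads MCV to prefer a wide window, which causes a large error near $x=0$.

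*Step 1: the density.* For $u>0$ let

$$\psi(u)=u^{p-1}\ \text{ if }p<2,\qquad \psi(u)=u\big(1+\tfrac12\sin\ln u\big)\ \text{ if }p=2,$$

and put $\rho(b)=\int_0^{|b|}\psi(u)\,du$. The derivative $\psi'$ is positive on $(0,\infty)$ and bounded away from zero on $(0,1/2]$. So $\rho$ is convex and continuously differentiable. Moreover,

$$|\rho(x)-\rho(y)|\le C|x-y|(|x|+|y|)^{p-1},\qquad \rho(\lambda b)=\lambda^p\rho(b)\ \text{ for }\lambda\in e^{2\pi\mathbb Z}. \tag{A.15}$$

Set $f_0(x)=1-\rho'(x-1)/2$ on $[1/2,3/2]$. Extend $f_0$ continuously by a constant on $[0,1/2]$ and by a decreasing exponential on $[3/2,\infty)$. Since $\int_0^1f_0\ge1$ and $\int_1^{3/2}f_0\le1/2$, the exponential rate can be chosen so that $\int_0^1f_0=\int_1^\infty f_0$.

Let $f(x)=\kappa f_0(|x|)$, where $\kappa$ is the normalizing constant. Then (I) and (V$_p$) hold with $\theta=1$ and $\delta=1/2$. On $[-1/2,1/2]$, the function $F$ is affine and $\rho_\theta=\kappa\rho$.

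*Step 2: the design and the regression function.* The function $z\mapsto\frac23\rho(z+1)+\frac13\rho(z-2)$ has derivative $(2\psi(1)-\psi(2))/3\ne0$ at zero. Fix a $z$ at which its value is smaller than at zero.

Consider two step functions of period one. The first equals $1$ and $-1$ on the two halves of a period. The second equals $z+1$ on two thirds of a period and $z-2$ on the rest. Convolving them with a sufficiently narrow smooth probability density gives smooth functions $\sigma$ and $\phi$ of period one, with means $0$ and $z$, such that

$$J_0:=\int_0^1\!\!\int_0^1\rho(\sigma(x)\phi(y))\,dx\,dy<J_1:=\int_0^1\!\!\int_0^1\rho\big(\sigma(x)(\phi(y)-z)\big)\,dx\,dy.$$

For each $n$ choose $\lambda\in e^{2\pi\mathbb Z}$ of exact order $n^{-\alpha/(2\alpha+1)}\ell^{-3}$, and put

$$w=(\lambda\ell)^{1/\alpha},\qquad W=\lambda^{p/(p\alpha+1)}/\ell,\qquad v_n(x)=\lambda\,\sigma(x/W)\,\phi(x/w).$$

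Each of $nw$, $W/w$ and $1/W$ grows at least as a positive power of $n$. Since $|v_n|\le C\lambda$ and $|v_n'|\le C\lambda/w$, the function $v_n$ satisfies (II) with constant $C\lambda/w^\alpha=C/\ell$.

Take the design sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, which satisfies (III′). When $n+1$ is a power of two, the ordered points are $x_i=i/(n+1)$. Among these sample sizes choose $n_1<n_2<\cdots$ increasing so fast that the Lipschitz constants of order $\alpha$ of the $v_{n_k}$ sum to at most $1/4$, and that, at $n=n_k$,

$$\sum_{l<k}\sup|v_{n_l}''|\le\ell,\qquad \sum_{l>k}\sup|v_{n_l}|\le\lambda/\ell.$$

Define $g(x)=x^\alpha+\sum_kv_{n_k}(x)$. It satisfies (II) with $L=5/4$.

From now on $n=n_k$. Let $h_0=cr_n^{-2}$ be the lower bound of Theorem 3.1, and put $h_2=\lfloor nW\rfloor$ and $h_1=h_2/\ell$. Since $\mu_n\ge n/\ell^2$, we have $h_2\in H_n$, and $r_n/\lambda$ has the order of a positive power of $\ell$. The definitions also give

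$$nw=o(h_0),\qquad \sqrt{\ell/h_2}+\ell/h_0+\sqrt{\ell/n}=o(\lambda). \tag{A.16}$$

*Step 3: the bias.* Let $h_0\le h\le h_2$, and write $K_hv(x_i)$ for the mean of a function $v$ over the points $x_j$, $j\in N_{i,h}$. The oscillation of $g$ on these neighborhoods tends to zero, and $F$ is affine near zero. Hence $A_{i,h}=K_hg(x_i)-g(x_i)$ exactly.

Let $\Delta_i$ be the contribution of $g-v_n$ to this expression. For the $O(nW)$ points within $2W$ of $0$ or $1$, we have $|\Delta_i|\le CW^\alpha$. For the other points, the neighborhood is symmetric about $x_i$ apart from at most one element. Taylor's formula then gives

$$|\Delta_i|\le C\{W^2(x_i^{\alpha-2}+\ell)+h^{-1}+\lambda/\ell\}.$$

Since $p(2-\alpha)>1$, summation yields

$$\langle|\Delta_i|^p\rangle\le C\{W^{p\alpha+1}+h_0^{-p}+(\lambda/\ell)^p\}=o(\lambda^p).$$

Write $\sigma_i=\sigma(x_i/W)$, $\phi_i=\phi(x_i/w)$ and $y_i=-\sigma_i(\phi_i-z)$. If $h_0\le h\le h_1$, a neighborhood covers a diverging number of periods of $\phi(\cdot/w)$ and a vanishing fraction of a period of $\sigma(\cdot/W)$. As $nw\to\infty$, Riemann approximation gives $K_hv_n(x_i)=\lambda(z\sigma_i+o(1))$, uniformly in $i$ and $h$. If $h=h_2$, a neighborhood covers $1+o(1)$ periods of $\sigma(\cdot/W)$, so $K_hv_n(x_i)=o(\lambda)$ uniformly. Therefore

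$$\max_{h_0\le h\le h_1}\langle|A_{i,h}/\lambda-y_i|^p\rangle\to0,\qquad \langle|A_{i,h_2}/\lambda+\sigma_i\phi_i|^p\rangle\to0. \tag{A.17}$$

The same Riemann approximation gives $\langle\rho(y_i)\rangle\to J_1$ and $\langle\rho(\sigma_i\phi_i)\rangle\to J_0$.

*Step 4: comparison of the losses.* By (A.5) and (A.15)–(A.17), w.h.p.

$$\langle\rho(B_{i,h_2})\rangle=\lambda^p(J_0+o(1)),\qquad \beta_{h_2}\le C\lambda. \tag{A.18}$$

For $h_0\le h\le h_1$, convexity gives

$$\langle\rho(B_{i,h}/\lambda)\rangle\ge\langle\rho(y_i)\rangle+\lambda^{-1}\langle\rho'(y_i)(B_{i,h}-\lambda y_i)\rangle. \tag{A.19}$$

The weights $\rho'(y_i)$ are bounded and non-random. Split $B_{i,h}-\lambda y_i$ into $B_{i,h}-D_{i,h}$, $A_{i,h}-\lambda y_i$ and $D_{i,h}-A_{i,h}$. The first two parts contribute $o(1)$ to (A.19), by (A.5), (A.16) and (A.17).

For the third part, let $T_i$ be $D_{i,h}-A_{i,h}$ clipped at $\pm C\sqrt{\ell/h}$. By (A.5), w.h.p. the clipping changes nothing. Because $F$ is affine near zero, the functions in (A.3) are, on the clipping range,

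$$U(y)=hf(0)y,\qquad Q(y)=h/4-f(0)^2\Big\{hy^2+\sum_j(A-a_j)^2\Big\}.$$

Thus $U$ is odd and $Q$ is even. The two tail probabilities of $D_{i,h}-A_{i,h}$ therefore differ by $O(h^{-1/2})$ on this range. Integration gives $|ET_i|\le C\sqrt\ell/h=o(\lambda)$. By (A.4) and (A.16), w.h.p. $\langle\rho'(y_i)T_i\rangle=o(\lambda)$, uniformly in $h$. Hence

$$\min_{h_0\le h\le h_1}\langle\rho(B_{i,h})\rangle\ge\lambda^p(J_1-o(1))\quad\text{w.h.p.} \tag{A.20}$$

*Step 5: conclusion.* Work on the intersection of the events above, and suppose that $h_n^*\le h_1$. For $h\in\{h_n^*,h_2\}$ we then have $\max_i|B_{i,h}|\le d$ and $\beta_h\le Cr_n$. By (A.2), (A.15) and the concavity of $u^{p-1}$,

$$|R_h(t^*)-\kappa\langle\rho(B_{i,h})\rangle|\le C\tau(\beta_h+\tau)^{p-1}\le C\tau r_n^{p-1}.$$

The right side is $o(\lambda^p)$, because (A.10) makes $\tau/r_n$ smaller than a negative power of $n$. Now (A.9), (A.18) and (A.20) give

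$$\kappa\lambda^p(J_1-J_0-o(1))\le C\epsilon_nr_n.$$

But $\epsilon_nr_n=o(\lambda^p)$ when $(p,\alpha)\ne(2,1)$. This contradiction shows that $h_n^*>h_1$ w.h.p.

Let $j=\lfloor h_n^*/2\rfloor$. The points $x_1$ and $x_j$ have the same neighborhood $\{1,\dots,h_n^*\}$, and hence the same estimate. Therefore

$$2\,\mathrm{ME}(h_n^*)\ge g(x_j)-g(x_1)\ge\tfrac34x_j^\alpha-x_1^\alpha\ge c(W/\ell)^\alpha=c\,\lambda^{p\alpha/(p\alpha+1)}\ell^{-2\alpha}.$$

Since $3p\alpha/(p\alpha+1)+2\alpha\le4$, the right side is at least $cn^{-\gamma_p}\ell^{-4}$. By the Borel–Cantelli lemma, this holds almost surely for all large $k$. ∎

**Proof of the last assertion of Remark 2.** The constants in Lemmas A.1–A.4 depend on $g$ only through $L$ and $\alpha$, so $g$ may vary with $n$. Take $x_i=i/n$, $\mu_n=n$ and $g(x)=\lambda\sin(x/w)$, where now $\lambda=r_n\ell$ and $w=\lambda^{1/\alpha}$. Then (II) holds with $L=2$.

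For $h\ge nw\ell$, all neighborhood means of $g$ are $O(\lambda/\ell)$. Since $F'(0)>0$ and $\lambda\to0$, the equation defining $A_{i,h}$ gives $g(x_i)+A_{i,h}=o(\lambda)$ uniformly. Also $\sqrt{\ell/h}=o(\lambda)$. By (A.5), w.h.p. all these $h$ satisfy $\mathrm{MAE}(h)=\lambda(2/\pi+o(1))$, which exceeds the bound $Cr_n$ of Theorem 3.1. Hence, w.h.p.,

$$h_n^*<nw\ell\le n^{2\alpha/(2\alpha+1)}(\ln n)^C.\qquad∎$$

## References

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* **138**, 305-321.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191-219.

Leung, D. H.-Y. (2005). Cross-validation in nonparametric regression with outliers. *Ann. Statist.* **33**, 2291-2310.

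Li, K. C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958-975.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79**, 871-880.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Yang, Y. (1997). Asymptotic properties for median cross-validated nearest neighbor median estimate in nonparametric regression. *Sci. China Ser. A* **40**. doi:10.1007/BF02876062.

Yang, Y. (2006). M-cross-validation in local median estimation. *Acta Math. Sin. (Engl. Ser.)* **22**, 1565-1582.

Yang, Y. and Zheng, Z. (1992). Asymptotic properties for cross-validated nearest neighbor median estimates in nonparametric regression: the $L_1$-view. In *Probability and Statistics* (Edited by Z. Jiang, S. Yan, P. Cheng and R. Wu), 242-257. World Scientific, Singapore.

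Zheng, Z. and Yang, Y. (1998). Cross-validation and median criterion. *Statist. Sinica* **8**, 907-921.
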